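# Merging Support Vectors in Any Dimension: The Kernel Spectrum Determines the Optimal Weight Degradation up to Polynomial Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Merging keeps a kernel SVM within a budget by creating new support vectors anywhere in the input space. We ask how small its weight degradation can be for a given budget $B$, and whether this optimum can be approached efficiently. We answer both questions up to polynomial factors for the Gaussian kernel and support vectors of one class, in every dimension and with no assumption on the data. Let $T_B$ be the Euclidean norm of all but the $B$ largest eigenvalues of an explicit kernel matrix. No model with $B$ support vectors has degradation below $T_B$. Conversely, a deterministic polynomial-time algorithm attains degradation $\tilde O(B^2)T_B$ with $\tilde O(B^4)$ support vectors, up to an additive error that affects the bounds only logarithmically. When the radius of the data is comparable to the kernel width, the algorithm comes within a factor $1+\delta$ of the best model with budget $B$. We also show that removal and projection can require exponentially more support vectors, and that any characterization by $T_B$ must allow a quadratic increase of the budget.

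**Keywords:** SVM, learning with budget, support vector merging, reduced set methods, Gaussian mixture reduction

## 1 Introduction

The cost of storing and evaluating a kernel classifier is proportional to its number of support vectors (SVs). Budgeted methods limit this number by replacing the model with a smaller one. Wang, Crammer and Vucetic (2012) showed that the optimality gap of Budgeted Stochastic Gradient Descent (BSGD) is controlled by the resulting *weight degradation*, the feature-space distance between the two models. They compared removal, projection and merging of SVs, and found merging the most attractive. They suggested that merging reduces noise, and they studied the dependence of the degradation on the budget experimentally.

That dependence is hard to analyze because merged SVs need not be training examples. Finding the best $B$ of them is a nonconvex problem in $Bd$ location variables, known as the reduced set problem (Burges, 1996). Suppose that $B$ well-placed SVs achieve degradation $\varepsilon$. Sampling reaches this accuracy with about $1/\varepsilon^2$ SVs, and moment matching with a number that grows rapidly with the dimension. To our knowledge, no efficient method was known to reach it with a number polynomial in $B$ and $\log(1/\varepsilon)$.

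This paper makes three contributions for the Gaussian kernel and SVs of one class. First, we show that the optimal trade-off between budget and degradation is determined, up to polynomial factors, by the eigenvalues of a single matrix. Second, we give a polynomial-time strategy that achieves this trade-off. Its only operation that creates new SVs is a local linear denoising, so denoising accounts for every superpolynomial advantage of merging over projection. Third, we show that this advantage can be exponential and that a polynomial loss in the characterization is necessary.

Section 2 discusses related work and Section 3 sets up the problem. Section 4 states the main results, and Section 5 applies them to binary and multi-class SVMs. Section 6 describes the strategy and Section 7 concludes. The main proofs are in the Appendix.

## 2 Related Work

### 2.1 Reduced Sets and Merging

Burges (1996) and Schölkopf et al. (1999) construct reduced sets by local optimization. Nguyen and Ho (2005) and Wang et al. (2012) merge pairs greedily, and Qaadan and Glasmachers (2018) merge several SVs at once. Dózsa et al. (2026) study norm-optimal approximation with free kernel centers. For positive coefficients, our problem is Gaussian mixture reduction under integrated squared error (Williams and Maybeck, 2003) with a common covariance. We know of no polynomial-time, dimension-free guarantee relative to the optimum in this literature.

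### 2.2 Coresets, Quadrature and Moment Matching

Sampling and herding need $O(1/\varepsilon^2)$ points for a model of unit mass (Bach et al., 2012; see also Phillips and Tai, 2020). Kernel quadrature improves on this when the *sum* of the trailing kernel eigenvalues is small (Hayakawa et al., 2022; Epperly and Moreno, 2023). When restricted to the given SVs, these methods are subject to the lower bound of Theorem 3(a).

For data of bounded radius, matching all moments up to degree $J=O(\log(1/\varepsilon))$ uses $\binom{d+J}{J}$ points. Spectral projection (Vempala and Wang, 2004; Doss et al., 2023) can first reduce $d$ to about $B$, but the bound remains superpolynomial when $B$ and $J$ both grow. Relative-error tensor approximation (Song et al., 2019) similarly has an output rank exponential in the order of the tensor. Table 1 compares the budgets.

| Method | Number of SVs |
|---|---|
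| Sampling, herding | $O(1/\varepsilon^2)$ |
| Any removal or projection | $\Omega(1/\varepsilon^2)$ in the worst case, even for $B=1$ |
| Moment matching | $\binom{d+J}{J}$ |
| This paper (Theorem 2) | $O(B^4\log^2(1/\varepsilon))$ |

Table 1. SVs used for degradation $O(\varepsilon)$ on unit-mass models in the unit ball, when some model with $B$ SVs has degradation $\varepsilon$.

### 2.3 Low-Rank Moment Matrices

A measure with $B$ atoms has moment matrices of rank at most $B$. This classical observation is our lower bound, and Ma et al. (2025) use related eigenvalue bounds for Gaussian mixtures. The exact converse for positive moment matrices is the flat extension theorem (Curto and Fialkow, 1996). Approximate converses are known in one variable, for Hankel operators (Adamjan et al., 1971) and positive semidefinite Toeplitz matrices (Kapralov et al., 2023). Theorem 1 is an approximate converse in any number of variables. It requires neither a spectral gap nor separation of the atoms.

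## 3 Optimal Merging

### 3.1 Weight Degradation

We scale the inputs so that $k(x,y)=\exp(-\|x-y\|^2/2)$ on $\mathbb R^d$, and write $\Phi$ for the feature map. A *positive model* is

$$w=\sum_{i=1}^n\alpha_i\Phi(x_i),\qquad \alpha_i>0,\qquad A=\sum_i\alpha_i .$$

Its optimal degradation with budget $B\ge1$ is

$$\Delta^*_B(w)=\inf_{z_j\in\mathbb R^d,\ \beta_j\in\mathbb R}\Big\|w-\sum_{j=1}^B\beta_j\Phi(z_j)\Big\|. \tag{3.1}$$

The coefficients $\beta_j$ may have any sign and size. No sequence of removals, projections and merges that ends with $B$ SVs can therefore do better than $\Delta_B^*$.

### 3.2 Splitting the Feature Map

For $s>0$, let $H_s$ be a copy of $\bigoplus_{j\ge0}\mathrm{Sym}^j(\mathbb R^d)$, with the Frobenius norm on each degree. Put

$$\phi_s(x)=e^{-s\|x\|^2/2}\Big(\frac{s^{j/2}x^{\otimes j}}{\sqrt{j!}}\Big)_{j\ge0}.$$

These unit vectors span a dense subspace, and $\langle\phi_s(x),\phi_s(y)\rangle=k(x,y)^s$. We take $\Phi=\phi_1$, $\phi=\phi_{1/2}$, $H_0=\mathbb R$ and $\phi_0=1$. Three facts will be used repeatedly.

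- **(F1)** The map $\phi_{s+t}(x)\mapsto\phi_s(x)\otimes\phi_t(x)$ preserves inner products. We use it to regard $H_{s+t}$ as a subspace of $H_s\otimes H_t$.
- **(F2)** For $\beta_i\ge0$, the norm $\|\sum_i\beta_i\phi_s(x_i)\|$ is nondecreasing in each $\beta_i$ and nonincreasing in $s$, because $0<k\le1$.
- **(F3)** The squared norms of the components of $\phi_s(x)$ are Poisson probabilities with mean $s\|x\|^2$. In particular, the components of degree at least two have total squared norm at most $(s\|x\|^2)^2$.

### 3.3 The Spectral Tail

Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of the matrix $G$, and define

$$G_{ij}=\sqrt{\alpha_i\alpha_j\,k(x_i,x_j)},\qquad T_B(w)=\Big(\sum_{j>B}\mu_j^2\Big)^{1/2}. \tag{3.2}$$

By (F1), $w$ can be identified isometrically with the Hilbert–Schmidt operator

$$M(w)=\sum_i\alpha_i\phi(x_i)\phi(x_i)^{T},$$

whose nonzero eigenvalues are those of $G$. A model with $B$ SVs corresponds to an operator of rank at most $B$. The Eckart–Young theorem gives

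$$T_B(w)\le\Delta_B^*(w). \tag{3.3}$$

Also, $\|w\|=\|G\|_F$. Decreasing or deleting coefficients decreases $M(w)$ in the semidefinite order, so it cannot increase $T_B$.

## 4 Impact of the Budget on Weight Degradation

Our main result is a converse of (3.3). All constants hidden in $O(\cdot)$ are absolute. Running times refer to exact real arithmetic, with elementary functions and symmetric eigendecomposition as primitives.

**Theorem 1** *Let $w$ be any positive model with $n$ SVs in $\mathbb R^d$. Let $B\ge1$, $0<\varepsilon\le1/2$ and $L=\ln(2n/\varepsilon)$. A deterministic algorithm, running in time polynomial in $n$ and $d$, returns a model $\hat w$ with nonnegative coefficients and $O(B^4L^2)$ SVs such that*

$$\|w-\hat w\|\le O(B^2L^4)\,\big(T_B(w)+\varepsilon A\big). \tag{4.1}$$

The proof is in Appendix A.

**Remarks on Theorem 1**

- With (3.3), the theorem gives $T_B\le\Delta^*_B$ and $\Delta^*_{O(B^4L^2)}\le O(B^2L^4)(T_B+\varepsilon A)$. One eigendecomposition thus determines the trade-off between budget and degradation up to polynomial factors.
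- The bounds do not depend on the dimension, the diameter of the data or the distances between SVs.
- The trailing eigenvalues enter through their squares. Noise spread over many directions can have a large eigenvalue sum and still contribute little to $T_B$. This gives a precise form to the noise reduction ascribed to merging.

Next, we remove the factor in front of the error when the SVs are not too scattered. Let $\eta$ be the distance from the origin to the convex hull of the vectors $\Phi(x_i)$.

**Theorem 2** *Let $w$ be a positive model whose SVs lie in a ball of radius $R\ge1$. Let $B\ge1$, $0<\varepsilon\le1/2$ and $0<\delta\le1$. A deterministic polynomial-time algorithm returns a model $\hat w$ with nonnegative coefficients and*

$$O\!\left(\frac{B^4R^4\,(R^2+\ln(1/\varepsilon))^2}{\eta^2\delta^4}\right)$$

*SVs such that*

$$\|w-\hat w\|\le(1+\delta)\,\Delta_B^*(w)+\varepsilon A. \tag{4.2}$$

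The proof is in Appendix B.

**Remarks on Theorem 2**

- If the SVs are covered by $b$ balls of radius $R_0$, then $\eta^{-2}\le b\,e^{R_0^2}$. Indeed, the part of a convex combination with mass $p$ in one ball has norm at least $pe^{-R_0^2/2}$, and different parts have nonnegative inner products.
- For constant $R$ and $\delta$, the algorithm therefore uses $O(B^4\log^2(1/\varepsilon))$ SVs in every dimension.

Finally, we show that new SVs are needed, and that the exponent 4 in Theorem 1 cannot be lowered below 2.

**Theorem 3** *There are positive models with $A=1$ and SVs in the unit ball that have the following properties.*

*(a) For every $n\ge2$, a model with $n$ SVs has $\Delta_1^*\le n^{-1/2}$, while every model spanned by $m$ of its SVs, $1\le m\le n/2$, has degradation at least $(11(m+1))^{-1/2}$.*

*(b) For every $d\ge10$ and $0<t\le1/2$, a model with $4\binom d3$ SVs has*

$$T_{2d+2}\le3t^4,\qquad \Delta_m^*\ge\frac{t^3}{4\binom d3}\quad\text{for all } m\le\frac{(d-1)(d-2)}{60}.$$

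The proof is in Appendix C. In part (a), Theorem 2 reaches degradation $3n^{-1/2}$ with $O(\log^2n)$ SVs, whereas projection needs $\Omega(n)$. In part (b), take $B=2d+2$, $t=d^{-K}$ and $\varepsilon=t^4$ for a large constant $K$. Then $L=O(K\log d)$, and no polynomial factor in (4.1) can be achieved with $o(B^2)$ SVs.

## 5 Binary and Multi-Class SVMs

Consider the SVM objective

$$P(w)=\frac\lambda2\|w\|^2+\frac1N\sum_{i=1}^N\max\big(0,1-y_i\langle w,\Phi(x_i)\rangle\big).$$

Its minimizer has the form $w^*=\sum_i\alpha_iy_i\Phi(x_i)$ with $0\le\alpha_i\le1/(\lambda N)$. Let $\tau_B$ be the tail (3.2) of the matrix $N^{-1}[k(x_i,x_j)^{1/2}]$, which does not involve the labels. Let $L=\ln(2N/\varepsilon)$.

**Corollary 1** *For every labeling and every $\lambda>0$, one can compute from $w^*$ in polynomial time a model $\hat w$ with $O(B^4L^2)$ SVs such that*

$$P(\hat w)-P(w^*)\le O(B^2L^4)\,\frac{\tau_B+\varepsilon}{\lambda}.$$

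*Proof.* Split $w^*=w_+-w_-$ by class. Each part has mass at most $1/\lambda$, and $T_B(w_\pm)\le\tau_B/\lambda$ by monotonicity. Apply Theorem 1 to both parts. If the result is farther from $w^*$ than zero is, replace it by zero. Then $e=\|\hat w-w^*\|\le\|w^*\|\le1/\lambda$, and

$$P(\hat w)-P(w^*)\le e+\lambda\|w^*\|e+\lambda e^2/2\le3e. \qquad ■$$

In the multi-class formulation of Crammer and Singer (2001), each of the $c$ class-specific weight vectors is a difference of two positive models. Theorems 1 and 2 apply to each of the $2c$ parts, and the budgets add. In both settings, the benchmark is the optimal merging of each part separately.

## 6 The Budget Maintenance Strategy

Algorithm 1 treats SVs in a ball of radius $R$, which we translate to the origin. For Theorem 1, the data are first divided into such balls. Its parameters $D$, $q$ and $\nu$ are set in the proofs.

> **Algorithm 1: Denoise, remove, reweight**
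>
> **Input:** positive model $w$, budget $B$, accuracy $\varepsilon$, integers $D,q,\nu$.
>
> 1. Let $V$ be spanned by the top $\min(D,d)$ eigenvectors of $\Lambda=\sum_{i,j}\alpha_i\alpha_jk(x_i,x_j)\,x_ix_j^T$.
> 2. Replace each $(\alpha_i,x_i)$ by $(\alpha_ie^{-\|x_i-P_Vx_i\|^2/2},\ P_Vx_i)$, and call the result $w'$.
> 3. Let $\rho_i$ be the squared distance from $\phi(x_i)$ to the span of the top $B$ eigenvectors of $M(w')$.
> 4. For Theorem 1 only, remove every SV with $\rho_i>1/2$.
> 5. Select a set $Z$ of at most $2B-1$ remaining SVs by applying Fact 1 to the columns $\sqrt{\alpha_i}\,\phi(x_i)$.
> 6. Put $t_i=3\,\mathrm{dist}^2(\phi(x_i),\mathrm{span}\,\phi(Z))+\varepsilon$, and reweight by Lemma 5 with parameters $q,\nu$.

If Step 4 removes all SVs, the output is zero. All feature-space computations can be carried out on kernel matrices.

### 6.1 Denoising

Steps 1 and 2 move the SVs into a subspace whose dimension depends on $B$ but not on $d$. The coefficient factor in Step 2 makes this an orthogonal projection in feature space. Lemma 1 bounds its cost by $T_B$.

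### 6.2 Removal

The tail $T_B$ says that the residuals of the vectors $\phi(x_i)$ are small collectively. Individual residuals could still be large and nearly orthogonal. Lemma 3 shows that, after denoising, the SVs with large residuals together contribute little to the model. This justifies Step 4.

### 6.3 Reweighting

A residual has length $\sqrt{\rho_i}$, so a direct argument would give an error of order $\sqrt{AT_B}$. Lemma 4 avoids the square root. It shows that Gaussian features within distance $a$ of the span of a few SVs are within distance about $a^2$ of a polynomially larger subspace. Step 6 preserves the component of the model in a subspace of this size while setting most coefficients to zero.

## 7 Conclusion

We showed that the optimal degradation from merging Gaussian SVs of one class is governed by a spectral tail, and that it can be approached in polynomial time in any dimension.

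The results have limits. The best exponent of the budget lies between 2 and 4, and we do not know whether the factor $B^2$ in Theorem 1 is necessary. The algorithm does not exploit cancellation between classes. Its guarantees concern the reduction of a given model, so they cover a maintenance step or a trained SVM, but are not regret bounds for a whole stream. We have not analyzed finite precision or run experiments.

## Appendix

We write $P_S$ for the orthogonal projection onto $S$, and $W\ominus S$ for the orthogonal complement of $S$ in $W$. We use the following result.

**Fact 1** (Guruswami and Sinop, 2012) *For every real matrix $X$ and integers $b\ge B$, one can find deterministically in polynomial time at most $b$ columns whose span $S$ satisfies*

$$\|X-P_SX\|_F^2\le\frac{b+1}{b+1-B}\min_{\mathrm{rank}\,Y\le B}\|X-Y\|_F^2 .$$

For $b=2B-1$ the factor is 2.

### A. Proof of Theorem 1

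We first prove five lemmas. In Lemmas 1–3, $w$ is a positive model with $\|x_i\|\le R$, where $R\ge1$. We write $T=T_B(w)$, and $P$ now denotes the projection onto the span of the top $B$ eigenvectors of $M(w)$.

For a subspace $V\subseteq\mathbb R^d$, let $\Pi_V$ be the orthogonal projection that acts as $P_V^{\otimes j}$ in degree $j$. Then

$$\Pi_V\phi_s(x)=e^{-s\|x-P_Vx\|^2/2}\phi_s(P_Vx),$$

so Step 2 computes $w'=\Pi_Vw$.

**Lemma 1** *Let $J=\lceil6R^2+2\log_2(2/\varepsilon)\rceil$.*

*(a) For every $V$, $\|w-\Pi_Vw\|^2\le\mathrm{tr}(P_{V^\perp}\Lambda)$ and $T_B(\Pi_Vw)\le T$.*

*(b) The matrix $\Lambda$ is positive semidefinite, and its eigenvalues after the first $B^2$ sum to at most $4JT^2+\varepsilon^2A^2$.*

*Proof of Lemma 1.* (a) Put $z_i=P_{V^\perp}x_i$. Since $1-e^{-u}\le u$ for all real $u$,

$$\|w\|^2-\|\Pi_Vw\|^2=\sum_{i,j}\alpha_i\alpha_jk(x_i,x_j)\big(1-e^{-z_i^Tz_j}\big)\le\mathrm{tr}(P_{V^\perp}\Lambda).$$

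Also, $M(\Pi_Vw)=\Pi_VM(w)\Pi_V$, and compression does not increase eigenvalues.

(b) The matrix $\Lambda$ is the Gram matrix of the symmetric operators

$$Y_a=\sum_i\alpha_ix_{ia}\phi(x_i)\phi(x_i)^T,\qquad 1\le a\le d.$$

The operators $PY_aP$ lie in a space of dimension at most $B^2$. The sum in question is therefore at most

$$\sum_a\|Y_a-PY_aP\|_F^2\le2\sum_a\|(I-P)Y_a\|_F^2 .$$

Let $e_i=(I-P)\phi(x_i)$, let $\phi^{(l)}$ be the component of degree $l$, and put $c_l=\|\sum_i\alpha_ie_i\otimes\phi^{(l)}(x_i)\|^2$. Then $\sum_lc_l=\|(I-P)M(w)\|_F^2=T^2$. The identity

$$(x^Ty)\langle\phi^{(l-1)}(x),\phi^{(l-1)}(y)\rangle=2l\,\langle\phi^{(l)}(x),\phi^{(l)}(y)\rangle$$

gives $\sum_a\|(I-P)Y_a\|_F^2=2\sum_l l\,c_l$. For $l>J$, we have $c_l\le A^2(R^2/2)^l/l!\le A^24^{-l}$. Hence

$$4\sum_l l\,c_l\le4JT^2+4A^22^{-J}\le4JT^2+\varepsilon^2A^2. \qquad ■$$

The next lemma transfers approximate low rank from the even split of the feature map to every other split. It is an approximate counterpart of rank inequalities of Cadney et al. (2014).

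**Lemma 2** *For each $0<s<1/2$, there is a subspace $S\subset H_s$ of dimension at most $2B^2$ such that*

$$\Big\|\sum_i\alpha_i\,(I-P_S)\phi_s(x_i)\otimes\phi_{1-s}(x_i)\Big\|\le4T. \tag{A.1}$$

*Proof of Lemma 2.* By (F1), write

$$w=\sum_i\alpha_i\,\phi_{1/2-s}(x_i)\otimes\phi_s(x_i)\otimes\phi_s(x_i)\otimes\phi_{1/2-s}(x_i).$$

Number the factors 1 to 4, and restrict each to the finite-dimensional span of the vectors occurring in it. Under both groupings $12|34$ and $13|24$, $w$ is a matrix with singular values $\mu_j$. Let

$$X=\sum_{j=1}^Bu_j^{(13)}\otimes v_j^{(24)}$$

be a best rank-$B$ approximation for the second grouping, so that $\|w-X\|=T$.

Now view $X$ as a matrix for the grouping $12|34$, with columns indexed by a product orthonormal basis of factors 3 and 4. Each column is a tensor on factors 1 and 2 of rank at most $B$. Moreover, $X$ is within $2T$ of a matrix of rank at most $B$. By Fact 1, at most $2B-1$ columns have a span that approximates $X$ within $\sqrt8\,T$.

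Each of these columns involves at most $B$ directions in factor 2. Let $S$ be the span of all these directions. Applying $I-P_S$ in factor 2 annihilates the selected columns, so it maps $X$ to a tensor of norm at most $\sqrt8\,T$. It therefore maps $w$ to a tensor of norm at most $(1+\sqrt8)T\le4T$. ■

Lemmas 3 and 4 split the feature map repeatedly. Related recursions appear in hierarchical tensor formats (Hackbusch and Kühn, 2009) and in the iterative projections of Liu and Li (2022).

**Lemma 3** *Suppose the SVs lie in a subspace of dimension at most $D$. Put $\rho_i=\|(I-P)\phi(x_i)\|^2$ and $\Gamma=20R^2(2B^2+D+1)$. Then*

$$\Big\|\sum_i\alpha_i\rho_i\Phi(x_i)\Big\|\le\Gamma T. \tag{A.2}$$

*Proof of Lemma 3.* We may take the input dimension to be at most $D$. Let $s_l=2^{-l-1}$, and let $l_0\ge0$ be the first index with $s_{l_0}R^2\le1$. Then $2^{l_0}\le R^2$. Define $S_l\subset H_{s_l}$ as follows.

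- $S_0$ is the range of $P$. It satisfies (A.1) with $s=1/2$.
- For $1\le l\le l_0$, $S_l$ is given by Lemma 2.
- For $l>l_0$, let $\theta_l=2^{l_0-l}$, and let $\Theta_l$ multiply degree $j$ by $\theta_l^{j/2}$. Then $S_l$ is the sum of $\Theta_lS_{l_0}$ and the entire components of degrees 0 and 1.

All these spaces have dimension at most $m=2B^2+D+1$. Put $r_l(x)=\mathrm{dist}^2(\phi_{s_l}(x),S_l)$.

The vector $\phi_{s_l}(x)=\phi_{s_{l+1}}(x)^{\otimes2}$ has squared distance $1-(1-r_{l+1}(x))^2\le2r_{l+1}(x)$ from $S_{l+1}\otimes S_{l+1}$. The same bound holds for the orthogonal projection $W_l$ of that subspace onto $H_{s_l}$. Let $Q_l$ project onto $(S_l+W_l)\ominus S_l$, and put $f_l(x)=\|Q_l\phi_{s_l}(x)\|^2$. Then $\|Q_l\|_F\le m$, and the Pythagorean theorem gives

$$r_l(x)\le2r_{l+1}(x)+f_l(x).$$

By (F3), $2^lr_l(x)\to0$. Iterating gives

$$\rho_i=r_0(x_i)\le\sum_{l\ge0}2^lf_l(x_i). \tag{A.3}$$

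Suppose that $S\subset H_s$ satisfies (A.1), and that $Q\succeq0$ annihilates $S$. The map $u\otimes u'\otimes u''\mapsto\langle u,Qu'\rangle u''$ on $H_s\otimes H_s\otimes H_{1-2s}$ has norm at most $\|Q\|_F$. Apply it to the tensor in (A.1), and use (F2) to replace $\phi_{1-2s}$ by $\Phi$. This gives

$$\Big\|\sum_i\alpha_i\langle\phi_s(x_i),Q\phi_s(x_i)\rangle\,\Phi(x_i)\Big\|\le4T\|Q\|_F. \tag{A.4}$$

Put $F_l=\|\sum_i\alpha_if_l(x_i)\Phi(x_i)\|$. For $l\le l_0$, (A.4) gives $F_l\le4mT$.

For $l>l_0$, we have $\phi_{s_l}(x)=e^{(s_{l_0}-s_l)\|x\|^2/2}\,\Theta_l\phi_{s_{l_0}}(x)$. Therefore

$$f_l(x_i)\le e\,\langle\phi_{s_{l_0}}(x_i),\Theta_lQ_l\Theta_l\,\phi_{s_{l_0}}(x_i)\rangle .$$

The operator $\Theta_lQ_l\Theta_l$ annihilates $S_{l_0}$. Its Frobenius norm is at most $\theta_l^2m$, because the range of $Q_l$ lies in degrees at least two. By (F2) and (A.4), $F_l\le4e\,\theta_l^2mT$.

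By (A.3) and (F2), the left side of (A.2) is at most

$$\sum_l2^lF_l\le4mT\,2^{l_0}(2+e)\le20mR^2T. \qquad ■$$

**Lemma 4** *Let $Z\subset\mathbb R^D$ be a nonempty set of at most $b$ points. Put $r(x)=\mathrm{dist}^2(\phi(x),\mathrm{span}\,\phi(Z))$ and $h=\lceil2\log_2(R^2/\varepsilon)\rceil$. There is a subspace $U\subset H_1$ with*

$$\dim U\le q:=b^2(hb^2+b+D+2) \tag{A.5}$$

*such that $\mathrm{dist}(\Phi(x),U)\le3r(x)+\varepsilon$ for all $x\in\mathbb R^D$ with $\|x\|\le R$.*

*Proof of Lemma 4.* Again let $s_l=2^{-l-1}$. For $0\le l\le h$, put

$$S_l=\mathrm{span}\,\phi_{s_l}(Z),\qquad S'_l=\mathrm{span}\,\phi_{1/2-s_l}(Z).$$

For $l<h$, let $W_l=S_{l+1}\otimes S_{l+1}$. Let $W_h$ be the sum of $S_h$ and the components of degrees 0 and 1. By (F1), $S_l\subseteq W_l$.

We work in $H_{s_h}^{\otimes2^h}$, whose factors are grouped at level $l$ into $2^l$ blocks. The spaces $E_l=S_l^{\otimes2^l}$ for $l\le h$, and $E_{h+1}=W_h^{\otimes2^h}$, form an increasing chain with $E_{l+1}=W_l^{\otimes2^l}$. The space $E_{l+1}\ominus E_l$ is the orthogonal sum of

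$$O_{l,j}=S_l^{\otimes(j-1)}\otimes(W_l\ominus S_l)\otimes W_l^{\otimes(2^l-j)},\qquad1\le j\le2^l .$$

Fix $x$, and write $r=r(x)$. Let $v$ and $o_{l,j}$ be the projections of $\phi(x)$ onto $E_0$ and $O_{l,j}$. Then

$$\phi(x)=v+\sum_{l,j}o_{l,j}+\zeta,\qquad \sum_{l,j}\|o_{l,j}\|^2\le r,$$

where $\zeta\perp E_{h+1}$. By (F3), $\|\zeta\|^2\le2^h(s_hR^2)^2\le\varepsilon^2/4$.

Since $\phi(x)$ is a product vector, $o_{l,j}$ is the product of a vector $a_l\in W_l\ominus S_l$ in block $j$ and a vector $g_{l,j}$ in the other blocks. Here $g_{l,j}$ is the projection of $\phi_{1/2-s_l}(x)$ onto $S_l^{\otimes(j-1)}\otimes W_l^{\otimes(2^l-j)}$, a space that contains $S_l'$.

Let $g'_l$ be the projection of $\phi_{1/2-s_l}(x)$ onto $S'_l$. As $S_0\subseteq S'_l\otimes H_{s_l}$, we have $\|g'_l\|^2\ge1-r$. Using $\|g_{l,j}\|\le1$,

$$\|g_{l,j}-g'_l\|^2=\|g_{l,j}\|^2-\|g'_l\|^2\le r\,\|g_{l,j}\|^2 .$$

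Let $o'_{l,j}$ be obtained from $o_{l,j}$ by replacing $g_{l,j}$ with $g'_l$. It still lies in $O_{l,j}$, so the replacement errors are mutually orthogonal. Hence

$$\Big\|\sum_{l,j}(o_{l,j}-o'_{l,j})\Big\|^2\le r\sum_{l,j}\|o_{l,j}\|^2\le r^2 .$$

Now project orthogonally onto $H_{1/2}$. Permutations of blocks fix that subspace pointwise, so the image of $o'_{l,j}$ lies in the image of $W_l\otimes S'_l$ for every $j$. Let $U_0$ be the sum of $S_0$ and these $h+1$ images. This space does not depend on $x$, and

$$\dim U_0\le b+hb^3+b(b+D+1),\qquad \mathrm{dist}(\phi(x),U_0)\le r+\varepsilon/2 .$$

Write $\phi(x)=v+e$, so that $\|e\|^2=r$. Then $e=u+f$ with $u\in U_0$ and $\|f\|\le r+\varepsilon/2$. We obtain

$$\Phi(x)=(v\otimes v+v\otimes u+u\otimes v)+(v\otimes f+f\otimes v+e\otimes e).$$

The second bracket has norm at most $3r+\varepsilon$. Let $U$ be the projection of $S_0\otimes U_0$ onto $H_1$. Since $u\otimes v$ and $v\otimes u$ have the same projection, the first bracket projects into $U$. ■

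The last lemma uses iterated rounding in the style of Beck and Fiala (1981). It is close in purpose to kernel recombination (Hayakawa et al., 2022).

**Lemma 5** *Suppose we are given a positive model and numbers $t_i>0$ such that $\mathrm{dist}(\Phi(x_i),U)\le t_i$ for some subspace $U$ of dimension at most $q$. For every integer $\nu\ge1$, without knowing $U$, we can find in polynomial time nonnegative coefficients on at most $\nu+2q+6$ of the SVs with degradation at most $3\sum_i\alpha_it_i/\sqrt\nu$.*

*Proof of Lemma 5.* Let $U'$ be spanned by the top $q$ eigenvectors of $\sum_i(\alpha_i/t_i)\Phi(x_i)\Phi(x_i)^T$, and put $d_i=\mathrm{dist}(\Phi(x_i),U')$. Comparison with $U$ gives $\sum_i\alpha_id_i^2/t_i\le\sum_i\alpha_it_i$. By Cauchy–Schwarz,

$$\tau:=\sum_i\alpha_i(d_i+t_i)\le2\sum_i\alpha_it_i .$$

Put $\pi_i=\min\{1,\nu\alpha_i(d_i+t_i)/\tau\}$ and $b_i=\alpha_i\Phi(x_i)/\pi_i$. If $\pi_i<1$, then $\mathrm{dist}(b_i,U')\le\tau/\nu$.

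Start from $\theta=\pi$. Throughout, write $E=\sum_i(\theta_i-\pi_i)b_i$ and $F=\{i:0<\theta_i<1\}$. While $|F|\ge2q+6$, consider the vectors $\xi$ supported on $F$ that satisfy

$$P_{U'}\sum_i\xi_ib_i=0,\qquad\sum_i\xi_i=0,\qquad\xi^T\theta=0,\qquad\Big\langle\sum_i\xi_ib_i,E\Big\rangle=0 .$$

They form a space of dimension at least $|F|/2$. The quadratic form $\|(I-P_{U'})\sum_{i\in F}\xi_ib_i\|^2$ has trace at most $|F|\tau^2/\nu^2$. Hence this space contains a unit vector with $\|\sum_i\xi_ib_i\|^2\le2\tau^2/\nu^2$. Move $\theta$ along that vector until a coordinate reaches 0 or 1.

A move of length $a$ increases $\|\theta\|^2$ by $a^2$, and increases $\|E\|^2$ by at most $2a^2\tau^2/\nu^2$. At all times, $\|\theta\|^2\le\sum_i\theta_i\le\nu$. The process stops after at most $n$ moves, with $\|E\|^2\le2\tau^2/\nu$. At most $\nu$ coordinates equal 1, and fewer than $2q+6$ are fractional. Return $\sum_i\theta_ib_i$. ■

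*Proof of Theorem 1.* We first treat SVs in one ball of radius $R\ge1$. Run Algorithm 1 with $D=B^2$, $\nu=B$, and $q$ from (A.5) with $b=2B$. Here $\Gamma\le80B^2R^2$.

By Lemma 1, denoising costs at most $2\sqrt J\,T+\varepsilon A$. It does not increase the radius, the mass or $T_B$. From now on, $\alpha_i$ and $x_i$ refer to the denoised model. By Lemma 3 and (F2), removal costs at most $2\Gamma T$.

Let $K$ be the set of remaining SVs. On $K$ we have $\|P\phi(x_i)\|^2\ge1/2$, so

$$\sum_{i\in K}\alpha_i\rho_i\le2\,\mathrm{tr}\Big(P\sum_i\alpha_i\rho_i\phi(x_i)\phi(x_i)^T\Big)\le2\sqrt B\,\Gamma T .$$

Fact 1 gives

$$\sum_{i\in K}\alpha_it_i\le6\sum_{i\in K}\alpha_i\rho_i+\varepsilon A. \tag{A.6}$$

By Lemma 4, the numbers $t_i$ satisfy the hypothesis of Lemma 5. Reweighting thus costs at most $36\Gamma T+3\varepsilon A$. In total, the output has $O(B^4\ln(R/\varepsilon))$ SVs and degradation at most

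$$O(B^2R^2+\sqrt J)\,T+4\varepsilon A. \tag{A.7}$$

For general data, we use ball growing (Awerbuch, 1985; Linial and Saks, 1993). Put $\ell=2\sqrt{\ln(1/\varepsilon)}$. One phase proceeds as follows.

1. Pick an available SV $x$.
2. Find the least $j\ge0$ such that the closed ball of radius $(j+1)\ell$ around $x$ contains at most twice as many available SVs as the ball of radius $j\ell$. Necessarily $j\le\log_2n$.
3. Make the available SVs of the inner ball a cluster, and postpone the other SVs of the outer ball to the next phase.
4. Repeat until no SV is available.

Each phase clusters at least half of its SVs, so there are $O(L)$ phases. All clusters have radius at most $R=\ell\log_2(2n)=O(L^{3/2})$. Clusters of the same phase are more than $\ell$ apart.

Fix a phase, and now let $T$ and $A$ refer to the whole model. Let $G'$ be the principal submatrix of $G$ for this phase, and let $G''$ be its block-diagonal part, with one block per cluster. Separation gives $\|G'-G''\|_F\le\varepsilon A$. The distance from $G''$ to the matrices of rank at most $B$ is therefore at most $T+\varepsilon A$.

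Let $w_c$ be the model of cluster $c$, and let $B_c$ count how many of the top $B$ eigenvalues of $G''$ belong to its block. Then

$$\sum_cB_c\le B,\qquad\sum_cT_{B_c}(w_c)^2\le(T+\varepsilon A)^2 .$$

Discard all clusters with $B_c=0$. The norm of their sum is the Frobenius norm of the corresponding submatrix of $G'$, which is at most $T+2\varepsilon A$.

Apply (A.7) to every other cluster, with budget $B_c$. Since $\sum_cB_c^2\le B^2$ and $\sum_cB_c^4\le B^4$, the phase produces $O(B^4L)$ SVs and degradation $O(B^2L^3)(T+\varepsilon A)$. Summing over the phases proves the theorem. ■

### B. Proof of Theorem 2

Put $T=T_B(w)$. If $T=0$, strict positive definiteness of the Gaussian kernel implies that $w$ has at most $B$ distinct SVs, and we return it. Otherwise, run Algorithm 1 without Step 4, using

$$D=B^2+\lceil4JB/\delta\rceil$$

and $q$ from (A.5) with $b=2B$. By Lemma 1(b), every eigenvalue of $\Lambda$ on $V^\perp$ is at most $(\delta T^2+\varepsilon^2A^2)/B$.

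Let $u$ be any model with $B$ SVs. Choose $W\perp V$, of dimension at most $B$, such that $V\oplus W$ contains these SVs. Then $\|w-\Pi_{V\oplus W}w\|\le\|w-u\|$. Since $\Pi_V=\Pi_{V\oplus W}\Pi_{W^\perp}$, Lemma 1(a) gives

$$\|\Pi_{V\oplus W}w-\Pi_Vw\|^2\le\|w-\Pi_{W^\perp}w\|^2\le\mathrm{tr}(P_W\Lambda)\le\delta T^2+\varepsilon^2A^2 .$$

Add the two orthogonal errors, take the infimum over $u$, and use (3.3). This yields

$$\|w-w'\|\le(1+\delta/2)\Delta_B^*(w)+\varepsilon A .$$

Projection onto $V$ does not decrease any kernel value between SVs, so it does not decrease $\eta$. Every nonnegative combination of the denoised feature vectors therefore has mass at most $1/\eta$ times its norm. By Lemma 3,

$$\sigma:=\sum_i\alpha_i\rho_i\le\Gamma T/\eta .$$

Choose $\nu=\max\{1,\lceil(36\sigma/(\delta T))^2\rceil\}$. By (A.6) and Lemmas 4 and 5, reweighting costs at most $\delta T/2+3\varepsilon A$. The total degradation is at most $(1+\delta)\Delta_B^*(w)+4\varepsilon A$.

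Since $\Gamma=O(B^2R^2J/\delta)$, the number of SVs is at most

$$\nu+2q+6=O\big(B^4R^4J^2/(\eta^2\delta^4)\big).$$

Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof. ■

### C. Proof of Theorem 3

(a) Let $w=n^{-1}\sum_i\Phi(e_i)$, where the $e_i$ are the standard basis of $\mathbb R^n$. The vectors $\Phi(e_i)-e^{-1/2}\Phi(0)$ are orthogonal to each other and to $\Phi(0)$, and have squared norm $1-1/e$. Hence $\|w-e^{-1/2}\Phi(0)\|^2\le1/n$.

Consider coefficients supported on $m$ of the SVs, with sum $\sigma$. By two applications of Cauchy–Schwarz, their squared degradation is at least

$$\frac1e\Big[(1-\sigma)^2+\frac{(\sigma-m/n)^2}{m}\Big]\ge\frac{(1-m/n)^2}{e(m+1)}\ge\frac1{11(m+1)} .$$

(b) Put $N=\binom d3$. It suffices to consider $m=\lfloor N/(10d)\rfloor$. In a model with $m$ SVs, the entries of degree three with indices $a<b<c$ have the form $\sum_{j\le m}v_{ja}v_{jb}v_{jc}$, because real coefficients can be absorbed by taking cube roots. These entries are $N$ cubic polynomials in $md\le N/10$ variables.

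By Warren (1968), $N$ real polynomials of degree at most three in $v\le N$ variables realize at most $(12eN/v)^v$ sign patterns without zeros. Here this bound is at most $(120e)^{N/10}<2^N$. Fix a pattern $(\sigma_{abc})\in\{\pm1\}^N$ that is not realized.

For each triple $a<b<c$, take the four points $t(\pm e_a\pm e_b\pm e_c)$ whose signs have product $\sigma_{abc}$. Give every point the coefficient $1/(4N)$. The entry $(a,b,c)$ of the resulting model is

$$\sigma_{abc}\,\frac{e^{-3t^2/2}\,t^3}{\sqrt6\,N}.$$

Every model with $m$ SVs has at least one such entry that is zero or has the wrong sign. Its degradation is therefore at least $t^3/(4N)$.

Finally, let $Q$ project $H_{1/2}$ onto the degrees at least two. The operator $M(w)-QM(w)Q$ has rank at most $2d+2$. By (F3),

$$T_{2d+2}(w)\le\|QM(w)Q\|_F\le\mathrm{tr}(QM(w)Q)\le(3t^2/2)^2\le3t^4. \qquad ■$$

## References

V. M. Adamjan, D. Z. Arov and M. G. Krein, (1971). Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Mathematics of the USSR-Sbornik*.

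B. Awerbuch, (1985). Complexity of network synchronization. *Journal of the ACM*.

F. Bach, S. Lacoste-Julien and G. Obozinski, (2012). On the equivalence between herding and conditional gradient algorithms. *ICML*.

J. Beck and T. Fiala, (1981). "Integer-making" theorems. *Discrete Applied Mathematics*.

C. J. C. Burges, (1996). Simplified support vector decision rules. *ICML*.

J. Cadney, M. Huber, N. Linden and A. Winter, (2014). Inequalities for the ranks of multipartite quantum states. *Linear Algebra and its Applications*.

K. Crammer and Y. Singer, (2001). On the algorithmic implementation of multiclass kernel-based vector machines. *Journal of Machine Learning Research*.

R. E. Curto and L. A. Fialkow, (1996). Solution of the truncated complex moment problem for flat data. *Memoirs of the AMS*.

N. Doss, Y. Wu, P. Yang and H. H. Zhou, (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*.

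T. Dózsa, A. Angino, R. Krause and M. Voigt, (2026). Norm-optimal model order reduction in reproducing kernel Hilbert spaces. arXiv:2610.28224.

E. N. Epperly and E. Moreno, (2023). Kernel quadrature with randomly pivoted Cholesky. *NeurIPS*.

V. Guruswami and A. K. Sinop, (2012). Optimal column-based low-rank matrix reconstruction. *SODA*.

W. Hackbusch and S. Kühn, (2009). A new scheme for the tensor representation. *Journal of Fourier Analysis and Applications*.

S. Hayakawa, H. Oberhauser and T. Lyons, (2022). Positively weighted kernel quadrature via subsampling. *NeurIPS*.

M. Kapralov, H. Lawrence, M. Makarov, C. Musco and K. Sheth, (2023). Toeplitz low-rank approximation with sublinear query complexity. *SODA*.

N. Linial and M. Saks, (1993). Low diameter graph decompositions. *Combinatorica*.

A. Liu and J. Li, (2022). Clustering mixtures with almost optimal separation in polynomial time. *STOC*.

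Y. Ma, Y. Wu and P. Yang, (2025). On the best approximation by finite Gaussian mixtures. *IEEE Transactions on Information Theory*.

D. Nguyen and T. Ho, (2005). An efficient method for simplifying support vector machines. *ICML*.

J. M. Phillips and W. M. Tai, (2020). Near-optimal coresets of kernel density estimates. *Discrete & Computational Geometry*.

S. Qaadan and T. Glasmachers, (2018). Multi-merge budget maintenance for stochastic gradient descent SVM training. arXiv:1806.10179.

B. Schölkopf, S. Mika, C. J. C. Burges, P. Knirsch, K.-R. Müller, G. Rätsch and A. J. Smola, (1999). Input space versus feature space in kernel-based methods. *IEEE Transactions on Neural Networks*.

Z. Song, D. P. Woodruff and P. Zhong, (2019). Relative error tensor low rank approximation. *SODA*.

S. Vempala and G. Wang, (2004). A spectral algorithm for learning mixture models. *Journal of Computer and System Sciences*.

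Z. Wang, K. Crammer and S. Vucetic, (2012). Breaking the curse of kernelization: budgeted stochastic gradient descent for large-scale SVM training. *Journal of Machine Learning Research*.

H. E. Warren, (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*.

J. L. Williams and P. S. Maybeck, (2003). Cost-function-based Gaussian mixture reduction for target tracking. *International Conference on Information Fusion*.
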